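# THE INRADIUS OF THE FEASIBLE SET GOVERNS THE WORST-CASE COMPLEXITY OF BILEVEL PSEUDO-MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many exact evaluations of a pseudo-monotone lower-level mapping are needed to solve a bilevel variational inequality with a monotone upper level in an infinite-dimensional Hilbert space. The feasible set lies in the unit ball and contains a ball of radius $\rho$, and both mappings are bounded by $1$ on it. Accuracy is measured by a primal gap $\varepsilon$ at the lower level and a dual gap $\eta$ at the upper level. Suppose that the lower-level mapping is $1$-Lipschitz on the feasible set, that $\rho$ and $\eta$ are small, and that $\varepsilon\le\eta^3$. We prove that the worst-case number of evaluations is $\min\{\rho^{-2},e^{\Theta(1/\eta)}\}$, up to factors polynomial in $1/\varepsilon$. The upper bounds come from two self-adaptive algorithms, which also apply to uniformly continuous mappings. The lower bound holds for all randomized methods, even when the upper level is affine and strongly monotone with modulus $\eta$. The exponential cost already occurs on the nonnegative part of the unit ball of $\ell^2$ or $L^2[0,1]$.

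**Key Words and Phrases:** Bilevel variational inequality problem, pseudo-monotone mapping, non-Lipschitz mapping, oracle complexity, inradius, Hilbert space.

**2020 Mathematics Subject Classification:** 47J20, 49J40, 65K15, 90C60, 68Q17.

## 1. Introduction

Consider a nonempty closed convex set $C$ in a real Hilbert space $H$ and two mappings $A,F:C\to H$. Write $S$ for the set of solutions of

$$\text{find } y\in C \text{ such that } \langle Ay,z-y\rangle\ge0,\quad\forall z\in C. \tag{VIP}$$

The bilevel variational inequality problem selects one of these solutions:

$$\text{find } x^*\in S \text{ such that } \langle Fx^*,y-x^*\rangle\ge0,\quad\forall y\in S. \tag{BVIP}$$

Many methods for these problems descend from the extragradient scheme of Korpelevich [10],

$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n).$$

Thong et al. [19] and Tan, Liu and Qin [17] obtained strongly convergent methods for the (BVIP) when $A$ is pseudo-monotone and Lipschitz continuous and $F$ is strongly monotone. Luo, Fan and Li [13] then replaced Lipschitz continuity of $A$ by uniform continuity. Building on [18], they used the iteration

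$$w_n=x_n+\delta_n(x_n-x_{n-1}),\qquad z_n=P_{Q_n}(w_n),\qquad x_{n+1}=z_n-\alpha_n\tau Fz_n,$$

in which an Armijo search produces a half-space $Q_n\supseteq S$. Inertia and adaptive steps are included for speed, but the convergence theorem gives no bound on the work required.

Such bounds are known in two neighboring settings. For the pseudo-monotone (VIP) alone, Dang and Lan [6] proved polynomial bounds for Lipschitz and Hölder mappings. For the (BVIP) with a *monotone* Lipschitz lower level, polynomial bounds are due to Lampariello, Priori and Sagratella [12] and to Samadi and Yousefian [16]. Recent progress is described by Boţ et al. [3]. The bounds in [6, 16] do not require $C$ to have interior points. This leads to the following question.

**How much work does the (BVIP) require when $A$ is only pseudo-monotone?**

The answer involves a quantity that is absent from both neighboring theories: the radius $\rho$ of a ball contained in $C$. We count exact evaluations of $A$, with the accuracy notion of Definition 2.2 and the normalization of Condition 3.1. Our contributions are the following.

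1. For uniformly continuous $A$, we give two algorithms that adapt to the unknown modulus of continuity. If $A$ is $1$-Lipschitz on $C$, they use $e^{\pi/\eta}$ and $\rho^{-2}$ evaluations, respectively, up to factors polynomial in $1/\varepsilon$ and $1/\eta$.
2. For small $\rho,\eta$ and $\varepsilon\le\eta^3$, every randomized method needs at least $\frac14\min\{\eta^3\rho^{-2},2^{1/(768\eta)}\}$ evaluations in the worst case, even if $A$ is $1$-Lipschitz on $C$. Thus the exponent $2$ of $1/\rho$ and the order $1/\eta$ in the exponential are both optimal.
3. On the nonnegative part of the unit ball of $\ell^2$ or $L^2[0,1]$, there are problems with upper-level condition number at most $\kappa$ that require $2^{\Omega(\kappa)}$ evaluations at accuracy $\eta=1/\kappa$, $\varepsilon=\eta^3$. They satisfy the hypotheses of [13], and $A$ is $1$-Lipschitz on $C$. No choice of inertia or step sizes can therefore give a bound polynomial in these parameters.

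Section 2 collects definitions and known facts. Section 3 contains the algorithms, their analysis and the statement of the lower bound. Section 4 constructs the examples that prove the lower bound, and Section 5 concludes.

## 2. Preliminaries

We write $B(x,r)$ for the closed ball with center $x$ and radius $r$, $P_K$ for the metric projection onto $K$, and $t_+=\max\{t,0\}$. Constants hidden in $O(\cdot)$ are absolute.

**Definition 2.1.** A mapping $A$ is called

1. *$\mu$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$ in its domain, and *monotone* if this holds with $\mu=0$;
2. *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

Multiplication by a positive function preserves pseudo-monotonicity. If $A$ is pseudo-monotone on $C$, the definition and its contrapositive give

$$\langle Az,y-z\rangle\le0\qquad(z\in C,\ y\in S), \tag{2.1}$$

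$$\langle Ay,z-y\rangle>0\ \Longrightarrow\ \langle Az,z-y\rangle>0\qquad(y,z\in C). \tag{2.2}$$

**Definition 2.2.** For $x\in C$, put

$$g_A(x)=\sup_{y\in C}\langle Ax,x-y\rangle,\qquad g_F(x)=\sup_{y\in S}\langle Fy,x-y\rangle .$$

A point $x\in C$ is an *$(\varepsilon,\eta)$-solution* if $g_A(x)\le\varepsilon$ and $g_F(x)\le\eta$.

The function $g_F$ is the upper-level gap used in [3, 16]. It may be negative outside $S$. One-sided accuracy is customary, since two-sided upper-level accuracy is out of reach for zero-respecting methods even in convex minimization [20]. We also use the lower-level dual gap

$$d_A(x)=\sup_{y\in C}\langle Ay,x-y\rangle,$$

which is a convex function of $x$.

**Definition 2.3.** A *method with $T$ evaluations* knows $C$ and $F$ completely. It chooses points $x_1,\dots,x_{T+1}$, where $x_k$ is a measurable function of a random seed and of the exact values $Ax_1,\dots,Ax_{k-1}$. Its output is $x_{T+1}$. If $A$ is defined on all of $H$, the method may evaluate it outside $C$.

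**Lemma 2.4.** [2] *Let $K$ be nonempty, closed and convex, and let $x\in H$, $y\in K$. Then*

$$\|P_Kx-y\|^2\le\|x-y\|^2-\|x-P_Kx\|^2. \tag{2.3}$$

*Consequently, for $t>0$ and $\|e\|\le1$,*

$$\|P_K(x-te)-y\|^2\le\|x-y\|^2-2t\langle e,x-y\rangle+t^2. \tag{2.4}$$

**Lemma 2.5.** (Hilbert's inequality [7]) *For vectors $a_1,\dots,a_m,b_1,\dots,b_m$ in a Hilbert space,*

$$\Big|\sum_{i\ne j}\frac{\langle a_i,b_j\rangle}{j-i}\Big|\le\pi\Big(\sum_i\|a_i\|^2\Big)^{1/2}\Big(\sum_j\|b_j\|^2\Big)^{1/2}.$$

The vector form follows from the scalar form by summing over coordinates and applying the Cauchy–Schwarz inequality.

## 3. Main results

We work under the following assumptions. The bounds by $1$ only fix the scale.

**Condition 3.1.**

1. The set $C\subseteq B(0,1)$ is closed and convex, and $S\neq\emptyset$.
2. The mapping $A$ is pseudo-monotone and uniformly continuous on $C$, and $\|Ax\|\le1$ on $C$.
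3. The mapping $F$ is monotone on $C$, and $\|Fx\|\le1$ on $C$.

For $t\in(0,1]$, choose $\delta(t)\in(0,t]$ such that $\|Ax-Ay\|\le t$ whenever $x,y\in C$ and $\|x-y\|\le\delta(t)$. Given $\varepsilon,\eta\in(0,1]$, put

$$\varepsilon_1=\tfrac18\,\varepsilon\,\delta(\varepsilon/4),\qquad \alpha_*=\tfrac12\,\delta(\varepsilon_1/4).$$

Neither algorithm needs to know these numbers. If $A$ is $1$-Lipschitz on $C$, we may take $\varepsilon_1=\varepsilon^2/32$ and $\alpha_*=\varepsilon^2/256$.

We begin with a line search of the type introduced by Iusem and Svaiter [8].

**Lemma 3.2.** *Assume Condition 3.1. Let $x\in C$ satisfy $g_A(x)>\varepsilon$, and let $c$ minimize $\langle Ax,\cdot\rangle$ on $C$. Let $j\ge0$ be the least integer for which $z=x+2^{-j}(c-x)$ satisfies $\langle Az,x-c\rangle>\varepsilon/2$. Then $j+1\le\log_2(1/\varepsilon_1)$ and*

$$\langle Az,x-z\rangle>\varepsilon_1.$$

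*In particular, $d_A(x)\le\varepsilon_1$ implies $g_A(x)\le\varepsilon$ for every $x\in C$.*

*Proof.* We have $\|x-c\|\le2$. If $2^{-j}\le\delta(\varepsilon/4)/2$, then $\langle Az,x-c\rangle\ge g_A(x)-\varepsilon/2>\varepsilon/2$. Hence the accepted step satisfies $2^{-j}>\delta(\varepsilon/4)/4$. Both estimates follow, because $x-z=2^{-j}(x-c)$. □

The first algorithm applies to every feasible set. It keeps its upper-level target fixed until the accumulated cuts exclude that target.

---

**Algorithm 1**

**Initialization:** Put $Q=C$ and $i=1$.

**Step 1.** Start round $i$ by setting $Q_i=Q$ and

$$G_i=\{x\in C:\langle Fy,x-y\rangle\le\eta\ \text{ for all } y\in Q_i\}.$$

**Step 2.** If $G_i\cap Q=\emptyset$, increase $i$ by one and return to Step 1. Otherwise compute the trial point $x=P_{G_i\cap Q}(0)$. If $g_A(x)\le\varepsilon$, output $x$.

**Step 3.** Find $z$ as in Lemma 3.2, replace $Q$ by $\{y\in Q:\langle Az,y-z\rangle\le0\}$, and return to Step 2.

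---

We bound the number of rounds through a triangular sign pattern. Such patterns are used for best-response methods in games in [1]. Testing triangular patterns against the Hilbert matrix goes back to [11].

**Theorem 3.3.** *Under Condition 3.1, Algorithm 1 outputs an $(\varepsilon,\eta)$-solution after*

$$O\big(e^{\pi/\eta}\,\varepsilon_1^{-2}\log(1/\varepsilon_1)\big)$$

*evaluations of $A$.*

*Proof.* By (2.1), we always have $S\subseteq Q$. Hence any output is an $(\varepsilon,\eta)$-solution. We estimate the work in three steps.

**Step 1.** We bound the length of a round. Let $x,x'$ be consecutive trial points of one round. The cut made at $x$ gives $\langle Az,x-x'\rangle>\varepsilon_1$, so $\|x-x'\|>\varepsilon_1$. By (2.3),

$$\|x'\|^2\ge\|x\|^2+\varepsilon_1^2 .$$

A round therefore has at most $1+\varepsilon_1^{-2}$ trial points. Each costs at most $1+\log_2(1/\varepsilon_1)$ evaluations.

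**Step 2.** Suppose that rounds $1,\dots,m$ end without output. For $i\le m$ we have $G_i\cap Q_{i+1}=\emptyset$. Since $Q_{i+1}$ is weakly compact, finitely many of the inequalities defining $G_i$ already have no common solution in $Q_{i+1}$.

Map $Q_{i+1}$ into a Euclidean space by the corresponding affine functions $x\mapsto\langle Fy,x-y\rangle-\eta$. The image is compact, convex and disjoint from the nonpositive orthant. Separation yields a finitely supported probability measure $\lambda_i$ on $Q_i$ such that

$$\int\langle Fy,x-y\rangle\,d\lambda_i(y)>\eta\qquad(x\in Q_{i+1}). \tag{3.1}$$

**Step 3.** Define

$$M_{ij}=\iint\langle Fy,y'-y\rangle\,d\lambda_i(y)\,d\lambda_j(y').$$

For $i<j$, (3.1) gives $M_{ij}>\eta$, and monotonicity gives $M_{ji}\le-M_{ij}$. Moreover, $M_{ij}=\langle a_i,b_j\rangle$ in $H\times\mathbb R$, where

$$a_i=\int\big(Fy,-\langle Fy,y\rangle\big)\,d\lambda_i(y),\qquad b_j=\int(y,1)\,d\lambda_j(y).$$

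These vectors have norm at most $\sqrt2$. Lemma 2.5 now gives

$$2\pi m\ge\sum_{i\ne j}\frac{M_{ij}}{j-i}\ge2\eta\sum_{d=1}^{m-1}\frac{m-d}{d}\ge2\eta m(\log m-1).$$

Thus $m\le e^{1+\pi/\eta}$, which completes the proof. □

**Remark 3.4.** If $F=\nabla f$ with $f$ convex, then $\eta<M_{i,i+1}\le\int f\,d\lambda_{i+1}-\int f\,d\lambda_i$. Hence $m\le1+2/\eta$, and the factor $e^{\pi/\eta}$ in Theorem 3.3 can be replaced by $1/\eta$.

Now suppose that $C$ contains a ball of radius $\rho>0$. The second algorithm examines the directions of $A$ near the current point. It either certifies that $d_A$ is small there or separates the point from $S$. Certified points can then be averaged, since $d_A$ is convex.

This test combines normalized steps [15], an inner loop that produces a separating hyperplane [9], and online gradient steps in a small ball [5].

---

**Algorithm 2**

**Initialization:** Put $\alpha=1$ and $m=\lceil4/\eta^2\rceil$.

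**Step 1.** Choose $x\in C$, start an empty list, and put $T=\lceil17/(\alpha\rho)^2\rceil$.

**Step 2.** Put $K=C\cap B(x,\alpha)$ and $z_1=x$. For $j=1,\dots,T$, compute

$$e_j=\frac{Az_j}{\|Az_j\|},\qquad z_{j+1}=P_K\Big(z_j-\frac{\alpha}{\sqrt T}e_j\Big),$$

with $e_j=0$ if $Az_j=0$. Define $\ell(y)=\frac1T\sum_{j=1}^T\langle e_j,y-z_j\rangle$.

**Step 3.** If $\min_C\ell>-\alpha\rho$, *accept* $x$: append it to the list and replace it by $P_C(x-\eta Fx)$. Otherwise *reject* $x$: replace it by its projection onto $C\cap\{\ell\le0\}$. If the list has fewer than $m$ entries, return to Step 2.

**Step 4.** Let $\bar x$ be the mean of the list. If $g_A(\bar x)\le\varepsilon$, output $\bar x$. Otherwise halve $\alpha$ and return to Step 1.

---

**Lemma 3.5.** *Assume Condition 3.1 and $B(c,\rho)\subseteq C$. Then $\ell\le0$ on $S$, and the following hold.*

1. *If $x$ is rejected, its distance from $C\cap\{\ell\le0\}$ exceeds $\alpha/2$.*
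2. *If $x$ is accepted and $\alpha\le\alpha_*$, then $d_A(x)\le\varepsilon_1$.*

*Proof.* The inequality on $S$ follows from (2.1).

(1) Summing (2.4) over $j$ gives $\ell\ge-\alpha/\sqrt T$ on $K$. Rejection provides $y\in C$ with $\ell(y)\le-\alpha\rho$. Suppose that $x'\in C$ satisfies $\ell(x')\le0$ and $\|x'-x\|\le\alpha/2$. Then $x'+\frac\alpha4(y-x')$ belongs to $K$. The value of $\ell$ at this point is at most $-\alpha^2\rho/4<-\alpha/\sqrt T$, a contradiction.

(2) Let $\alpha\le\alpha_*$, and suppose that $\langle Ay,x-y\rangle>\varepsilon_1$ for some $y\in C$. Put

$$\bar y=(1-\alpha)y+\alpha c,\qquad y_j=\bar y+\alpha\rho e_j.$$

These points lie in $C$, and $\|y_j-y\|\le2\alpha\le\delta(\varepsilon_1/4)\le\varepsilon_1/4$. Therefore

$$\langle Ay_j,z_j-y_j\rangle\ge\langle Ay,x-y\rangle-3\alpha-2\|Ay_j-Ay\|>\varepsilon_1-\tfrac38\varepsilon_1-\tfrac12\varepsilon_1>0 .$$

By (2.2), $\langle Az_j,z_j-y_j\rangle>0$. Hence $e_j$ is a unit vector and $\langle e_j,\bar y-z_j\rangle<-\alpha\rho$. Averaging gives $\ell(\bar y)<-\alpha\rho$, so $x$ is rejected. □

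**Theorem 3.6.** *Assume Condition 3.1, and let $C$ contain a ball of radius $\rho>0$. Then Algorithm 2 outputs an $(\varepsilon,\eta)$-solution after*

$$O\big(\rho^{-2}\eta^{-2}\alpha_*^{-4}\big)$$

*evaluations of $A$.*

*Proof.* Fix $\alpha$ and $y\in S$. Initially $\|x-y\|^2\le4$. By (2.3) and Lemma 3.5, each rejection decreases this quantity by at least $\alpha^2/4$. By (2.4), each acceptance increases it by at most

$$-2\eta\langle Fx,x-y\rangle+\eta^2\le5\eta. \tag{3.2}$$

Since $m\le5/\eta^2$, there are at most $116/(\eta\alpha^2)$ rejections. The work for this value of $\alpha$ is therefore $O(\rho^{-2}\eta^{-2}\alpha^{-4})$.

Let $x^1,\dots,x^m$ be the accepted points. Using monotonicity and summing the left side of (3.2), we obtain

$$\langle Fy,\bar x-y\rangle\le\frac1m\sum_{i=1}^m\langle Fx^i,x^i-y\rangle\le\frac{4+m\eta^2}{2m\eta}\le\eta .$$

Thus $g_F(\bar x)\le\eta$ for every value of $\alpha$.

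If $\alpha\le\alpha_*$, Lemma 3.5 and convexity give $d_A(\bar x)\le\varepsilon_1$. Then $g_A(\bar x)\le\varepsilon$ by Lemma 3.2. The algorithm consequently stops with $\alpha>\alpha_*/2$. Summing the geometric series of costs proves the theorem. □

Our principal result is the corresponding lower bound. It is proved in Section 4.

**Theorem 3.7.** *Let $H$ be infinite-dimensional and let $h\ge4$ be an integer. Suppose that $\varepsilon,\eta>0$ and $\mu\ge0$ satisfy*

$$\max\{\mu,\eta,\varepsilon^{1/3}\}\le\frac1{768h}.$$

*Put $\rho_h=2^{-h/2}/(768h^{3/2})$. There exist a closed convex set $C$ with $B(0,\rho_h)\subseteq C\subseteq B(0,1)$, an affine, $1$-Lipschitz, $\mu$-strongly monotone mapping $F$, and a finite family $\mathcal A$ of mappings $H\to H$ with the following properties.*

1. *Every $A\in\mathcal A$ is pseudo-monotone, Lipschitz continuous and sequentially weakly continuous on $H$. It is $1$-Lipschitz on $C$, and Condition 3.1 holds.*
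2. *For every method with at most $2^h-2$ evaluations, there is $A\in\mathcal A$ on which it fails to output an $(\varepsilon,\eta)$-solution with probability at least $3/4$.*

*If $H=\ell^2$ or $H=L^2[0,1]$, such $F$ and $\mathcal A$ also exist for $C=\{x\ge0:\|x\|\le1\}$.*

The Lipschitz constant of $A$ outside $C$ is finite, but it grows with $h$.

To combine the bounds, let $N(\rho,\varepsilon,\eta)$ be the least $T$ with the following property. For every $C$ containing a ball of radius $\rho$ and every $F$, some method with $T$ evaluations succeeds with probability at least $1/2$ on every $A$ that is $1$-Lipschitz on $C$. All data are subject to Condition 3.1.

**Corollary 3.8.** *Let $H$ be infinite-dimensional, $0<\rho\le2^{-15}$, $0<\eta\le2^{-12}$ and $0<\varepsilon\le\eta^3$. Then*

$$\tfrac14\min\big\{\eta^3\rho^{-2},\,2^{1/(768\eta)}\big\}\ \le\ N(\rho,\varepsilon,\eta)\ \le\ O\big(\varepsilon^{-9}\min\{\rho^{-2},\,e^{\pi/\eta}\}\big).$$

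*Proof.* The upper bound follows from Theorems 3.3 and 3.6.

For the lower bound, let $h$ be the largest integer with $768h\eta\le1$ and $\rho\le\rho_h$. The hypotheses give $h\ge4$. By Theorem 3.7, $N\ge2^h-1\ge2^{h+1}/4$.

If $768(h+1)\eta>1$, then $2^{h+1}>2^{1/(768\eta)}$. Otherwise $\rho>\rho_{h+1}$, and

$$2^{h+1}>\frac{\rho^{-2}}{768^2(h+1)^3}\ge\eta^3\rho^{-2}.\qquad\square$$

Taking $\mu=\eta=1/\kappa$ in the last part of Theorem 3.7 gives a statement for the problem class of [13].

**Corollary 3.9.** *Let $C$ be the nonnegative part of the unit ball of $\ell^2$ or $L^2[0,1]$, and let $\kappa\ge2^{12}$. There is an affine, $1$-Lipschitz, $\kappa^{-1}$-strongly monotone mapping $F$ with the following property. A method that finds a $(\kappa^{-3},\kappa^{-1})$-solution with probability at least $1/2$, for every $A$ that satisfies Condition 3.1 and is $1$-Lipschitz on $C$, needs at least $2^{\lfloor\kappa/768\rfloor}-1$ evaluations.*

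## 4. Worst-case examples

This section proves Theorem 3.7. The lower-level mapping will encode a chain of exponentially many convex functions, of which each evaluation reveals at most one more. We first turn such a chain into a pseudo-monotone mapping whose Lipschitz constant does not depend on the length of the chain.

**Lemma 4.1.** *Let $\varphi_0,\dots,\varphi_n$ be differentiable convex functions on $H$. Suppose that their gradients are bounded by $L$ and are $L'$-Lipschitz. Put $Z_{-1}=0$ and*

$$Z_j=\sum_{i=0}^je^{\varphi_i},\qquad p_j=\min\{Z_j,1\}-\min\{Z_{j-1},1\},$$

$$G=\sum_{j=0}^np_j\nabla\varphi_j,\qquad V=\min\{1,(\log Z_n)_+\}\,G .$$

1. *The mapping $V$ is pseudo-monotone, bounded by $L$ and $(3L^2+L')$-Lipschitz. It vanishes where $Z_n\le1$.*
2. *If $\varphi_k(x)\ge1$, then $Vx=\sum_{j\le k}p_j(x)\nabla\varphi_j(x)$, and*

$$\langle Vx,x-y\rangle\ge-\log(n+1)-\max_j\varphi_j(y)\qquad(y\in H).$$

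*Proof.* (1) For $0\le t\le n+1$, let

$$W_t=\sum_j\min\{1,(t-j)_+\}e^{\varphi_j}.$$

This function is convex in $x$, and continuous and strictly increasing in $t$. If $Z_n(x)>1$, there is a unique $t(x)$ with $W_{t(x)}(x)=1$. The vector $G(x)$ equals $\nabla W_t(x)$ at $t=t(x)$.

Assume $\langle Vx,y-x\rangle\ge0$. We may suppose that $Z_n(y)>1$, since otherwise $Vy=0$. We claim that $W_{t(y)}(x)\le1$. This is clear if $Z_n(x)\le1$. If $Z_n(x)>1$, convexity gives $W_{t(x)}(y)\ge1$. Then $t(y)\le t(x)$, and the claim follows. By convexity again,

$$\langle G(y),x-y\rangle\le W_{t(y)}(x)-1\le0.$$

Hence $V$ is pseudo-monotone.

The weights $p_j$ are nonnegative and have sum at most $1$, so $\|V\|\le\|G\|\le L$. Now differentiate along a line with unit speed. At a given point, let $l\ge-1$ be the last index with $Z_l<1$. Almost everywhere, $p_j'=e^{\varphi_j}\varphi_j'$ for $j\le l$, $p_{l+1}'=-Z_l'$ if $l<n$, and all other derivatives vanish. Thus $\sum_j|p_j'|\le2L$, and $G$ is $(2L^2+L')$-Lipschitz. Since $\log Z_n$ is $L$-Lipschitz, the bound for $V$ follows.

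(2) Here $\log Z_n(x)\ge1$, $p_j(x)=0$ for $j>k$, and $\sum_jp_j(x)=1$. Using convexity and $p_j\le e^{\varphi_j}$, we get

$$\langle Vx,x-y\rangle\ge\sum_jp_j(x)\big(\varphi_j(x)-\varphi_j(y)\big)\ge\sum_jp_j(x)\log p_j(x)-\max_j\varphi_j(y).$$

The last sum is at least $-\log(n+1)$. □

Fix $h\ge4$ and put

$$n=2^h-1,\qquad R=4\sqrt h,\qquad\theta=2^{-h/2},\qquad\tau=\frac1{96h}.$$

We work in the ball of radius $R$ and rescale afterwards.

**The tree.** List all words over $\{1,2\}$ of length less than $h$, including the empty word, in lexicographic order. Each word precedes its extensions. Identify the words with $1,\dots,n$. For a word $k$, define:

- $\mathcal P_k$ as the set of prefixes of $k$, including $k$ itself;
- $d(\nu,k)$, for $\nu\in\mathcal P_k$, as the letter of $k$ that follows $\nu$, with $d(k,k)=0$;
- $\mathcal R_k$ as the set consisting of $k$ and all words $\nu2$ for which $\nu1\in\mathcal P_k$.

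Both sets have at most $h$ elements. Also $\mathcal P_k\subseteq\{1,\dots,k\}$ and $\mathcal R_k\subseteq\{k,\dots,n\}$. The subtrees rooted at the elements of $\mathcal R_k$ partition $\{k,\dots,n\}$. Consequently,

$$|\mathcal P_j\cap\mathcal R_k|=\begin{cases}1,&j\ge k,\\0,&j<k.\end{cases} \tag{4.1}$$

Put

$$\Delta(j,k)=\sum_{\nu\in\mathcal P_j\cap\mathcal P_k}\big(d(\nu,j)-d(\nu,k)\big).$$

Only the longest common prefix contributes to this sum. Hence

$$\Delta(k,k)=0,\qquad \Delta(j,k)=-\Delta(k,j)\in\{1,2\}\quad\text{for } j>k. \tag{4.2}$$

**The hidden coordinates.** A *label* is a sequence $a=(a_1,\dots,a_k)$ with $1\le k\le n$ and $a_j\in\{1,\dots,q_j\}$. Write $a\preceq a'$ if $a$ is a prefix of $a'$, allowing equality.

The number $N_k$ of labels extending a given label of length $k$ depends only on $q_{k+1},\dots,q_n$. We can therefore choose the integers $q_n,\dots,q_1$ successively so that

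$$(R+1)\sqrt{3N_k/q_k}\le\frac{\theta\tau}{4n}\qquad(1\le k\le n). \tag{4.3}$$

Take a finite orthonormal system in $H$ with three coordinates $u_a,v_a,z_a$ for each label $a$, and one further coordinate $s$. Let $\Pi$ be the orthogonal projection onto its span.

An *instance* is a label $(t_1,\dots,t_n)$ of full length. Given an instance, put $i_k=(t_1,\dots,t_k)$ and define the linear functions

$$b_k=s+\sum_{\nu\in\mathcal P_k}\big(d(\nu,k)u_{i_\nu}-v_{i_\nu}\big),\qquad r_k=\sum_{\nu\in\mathcal R_k}u_{i_\nu}.$$

The function $b_k$ is determined by $i_k$. Counting coefficients gives

$$\|\nabla b_k\|^2\le5h,\qquad\|\nabla(b_k+3r_k)\|^2\le14h. \tag{4.4}$$

Let $\hat y_k$ be the vector in the range of $\Pi$ whose only nonzero coordinates are

$$s=1,\qquad u_{i_\nu}=1\ \ (\nu\in\mathcal P_k),\qquad v_{i_\nu}=d(\nu,k)\ \ (\nu\in\mathcal P_k\setminus\{k\}),\qquad v_{i_\nu}=3\ \ (\nu\in\mathcal R_k).$$

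Then $\|\hat y_k\|^2\le14h$. By (4.1) and (4.2),

$$b_j(\hat y_k)=1+\Delta(j,k)-3|\mathcal P_j\cap\mathcal R_k|\in[-2,0]\qquad\text{for all } j,k. \tag{4.5}$$

Finally, call $x$ *$k$-blind* if

$$\sum_{a\succeq i_k}\big(|u_a(x)|+|v_a(x)|+|z_a(x)|\big)\le\theta\tau. \tag{4.6}$$

We now give two feasible sets $C_0$. Neither depends on the instance. Each comes with affine functions $w_k$ of $\Pi x$, determined by $i_k$. Each also comes with points $y_k$ that differ from $\hat y_k$ only in the $z$-coordinates. They satisfy:

- **(P1)** $w_k\ge r_k$ on $C_0$.
- **(P2)** $y_k\in C_0$, and $w_j(y_k)\ge1$ for all $j,k$.
- **(P3)** $w_k(x)\le1/48$ whenever $x$ is $k$-blind.

**Example 4.2.** (A set with a controlled inradius.) Let

$$C_0=\{x\in B(0,R):\ u_{a'}(x)\le z_a(x)/\theta+\tau\ \text{ whenever } a\preceq a'\},$$

$$w_k=|\mathcal R_k|\,(z_{i_k}/\theta+\tau).$$

Obtain $y_k$ from $\hat y_k$ by setting $z_{i_1}=\dots=z_{i_n}=\theta$.

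Property (P1) holds because $i_k\preceq i_\nu$ for $\nu\in\mathcal R_k$. For (P2), note that $n\theta^2\le1$, so $\|y_k\|\le R$. Moreover, $u_{a'}(y_k)$ is $0$ or $1$, and in the second case $z_a(y_k)=\theta$ for every $a\preceq a'$. Thus $y_k\in C_0$, and clearly $w_j(y_k)\ge1$. At a $k$-blind point, $w_k\le2h\tau=1/48$, which is (P3).

The set $C_0$ contains $B(0,\theta\tau/2)$. Hence $C_0/R$ contains $B(0,\rho_h)$.

**Example 4.3.** (The nonnegative cone.) In $\ell^2$, take the orthonormal system to consist of standard unit vectors. In $L^2[0,1]$, use normalized indicators of disjoint intervals. Let

$$C_0=\{x\ge0:\|x\|\le R\},\qquad w_k=\sum_{a\succeq i_k}(u_a+z_a).$$

Obtain $y_k$ from $\hat y_k$ by setting $z_{i_n}=1$. All coordinates are nonnegative on $C_0$, which gives (P1). Properties (P2) and (P3) are immediate.

*Proof of Theorem 3.7.* We treat both examples together, with $C=C_0/R$. There are four steps.

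**Step 1.** We define $A$ and verify its regularity.

Let $\zeta(t)=\int_0^t\min\{1,4r_+\}\,dr$. This function is convex and nondecreasing, vanishes for $t\le0$, and satisfies $\zeta(t)\ge t-1/8$. Put

$$\varphi_0(x)=4h\Big[-\tfrac14+\zeta(\|\Pi x\|-R)\Big],$$

$$\varphi_k=4h\Big[b_k-\tfrac14+\zeta\big(\tfrac12-b_k-3w_k\big)\Big]\qquad(1\le k\le n).$$

These functions are convex and have bounded Lipschitz gradients. Let $V$ be the mapping supplied by Lemma 4.1. Since $\varphi_k\ge4h(\frac18-3w_k)$, property (P3) gives

$$\varphi_k(x)\ge h/4\ge1\qquad\text{if } x \text{ is } k\text{-blind}. \tag{4.7}$$

Let $V^\circ$ be the mapping obtained in the same way from the affine functions $\varphi_0^\circ=-h$ and $\varphi_k^\circ=4h(b_k-\frac14)$. By (4.4), it is bounded by $9h^{3/2}$ and is $240h^3$-Lipschitz.

Let $x^\tau$ be obtained from $x$ by replacing each $u$- and $v$-coordinate $t$ by $\operatorname{sign}(t)(|t|-\tau)_+$. This operation is nonexpansive, and it changes $b_k+3r_k$ by at most $6h\tau=1/16$. Define

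$$\psi(x)=\min\Big\{R+1-\|\Pi x\|,\ \min_k(b_k+3r_k)(x^\tau)\Big\},\qquad\chi=\min\{1,(8\psi-5)_+\}.$$

By (4.4), $\chi$ is $8R$-Lipschitz. Furthermore,

$$\chi(x)>0\ \Longrightarrow\ (b_k+3r_k)(x)>\tfrac12\ \text{ for all } k, \tag{4.8}$$

$$x\in C_0\ \text{ and }\ \min_k(b_k+3r_k)(x)\ge\tfrac78\ \Longrightarrow\ \chi(x)=1. \tag{4.9}$$

There are finitely many instances. Choose $\gamma>0$ so that, for all of them, $\gamma V$ is bounded by $1$ and is $1$-Lipschitz. Set

$$A_0=(\gamma+\chi)V,\qquad Ax=\frac{A_0(Rx)}{320h^3R}.$$

Let $\mathcal A$ consist of these mappings, one for each instance. Each is pseudo-monotone and Lipschitz continuous on $H$. Each depends only on $\Pi x$, so it is sequentially weakly continuous.

Suppose that $x\in C_0$ and $\chi(x)>0$. By (4.8) and (P1), every argument of $\zeta$ above is nonpositive. Hence $\varphi_j$ and $\varphi_j^\circ$ have the same value and gradient at $x$, for every $j$. It follows that

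$$A_0=\gamma V+\chi V^\circ\qquad\text{on } C_0.$$

On $C_0$, the mapping $A_0$ is therefore bounded by $10h^{3/2}$, and its Lipschitz constant is at most

$$1+240h^3+288h^2\le320h^3.$$

Thus $A$ is bounded by $1$ and is $1$-Lipschitz on $C$.

**Step 2.** We exhibit lower-level solutions and define $F$.

By (4.5) and (P2), we have $\frac12-b_j(y_k)-3w_j(y_k)<0$ and $\|\Pi y_k\|\le R$. Hence

$$\varphi_j(y_k)\le-h\qquad(0\le j\le n). \tag{4.10}$$

So $Z_n(y_k)\le2^he^{-h}<1$ and $A_0y_k=0$. In particular, $y_k/R\in S$ for every $k$.

Let $J$ act by $(u_a,v_a)\mapsto(-v_a,u_a)$ on each of these coordinate planes, and by zero on their orthogonal complement. Let $e_s$ be the unit vector of the coordinate $s$. Define

$$Fx=\tfrac12\big(Jx-e_s/R\big)+\mu x .$$

This mapping does not depend on the instance. Since $J$ is skew-symmetric and $\|J\|=1$, it is $\mu$-strongly monotone, $1$-Lipschitz and bounded by $1$ on $C$. This proves assertion (1).

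**Step 3.** We show that $x/R$ is not an $(\varepsilon,\eta)$-solution if $x\in C_0$ is $n$-blind.

The definition of $y_k$ gives the identity

$$\langle Jy_k-e_s,x-y_k\rangle=1-b_k(x)-3r_k(x).$$

Since $y_k/R\in S$ and $2R^2=32h$, we obtain

$$g_F(x/R)\ge\frac{1-b_k(x)-3r_k(x)}{32h}-2\mu .$$

Suppose that $g_F(x/R)\le\eta$. Then, for every $k$,

$$(b_k+3r_k)(x)\ge1-32h(\eta+2\mu)\ge\tfrac78 .$$

By (4.9), $\chi(x)=1$. Lemma 4.1(2), together with (4.7) and (4.10), now gives

$$\langle A_0x,x-y_1\rangle\ge h(1-\log2)\ge0.3h.$$

Consequently,

$$g_A(x/R)\ge\frac{0.3h}{320h^3R^2}=\frac{0.3}{5120h^3}>\varepsilon .$$

**Step 4.** We show that a method with $n-1$ evaluations is unlikely to avoid blind points. The argument follows the chain technique for oracle lower bounds [4, 14]. After rescaling, we may assume that the method evaluates $A_0$.

Call $x$ *$k$-harmless* if it is $k$-blind or $\|\Pi x\|\ge R+1$. In the second case, $\chi(x)=0$ and $\varphi_0(x)\ge1$, so

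$$A_0x=\gamma\nabla\varphi_0(x). \tag{4.11}$$

If $x$ is $k$-blind, the coordinates $u_{i_\nu},v_{i_\nu}$ of $x^\tau$ vanish for all $\nu\ge k$. Let $\chi_k$ be defined like $\chi$, with the terms containing these coordinates omitted from every $b_j+3r_j$. By (4.7) and Lemma 4.1(2),

$$A_0x=(\gamma+\chi_k(x))\sum_{j\le k}p_j(x)\nabla\varphi_j(x). \tag{4.12}$$

Define $\Psi_k(x)$ as the right side of (4.11) if $\|\Pi x\|\ge R+1$, and as the right side of (4.12) otherwise. The function $\Psi_k$ depends only on $t_1,\dots,t_k$. It agrees with $A_0$ at every $k$-harmless point.

Choose the instance uniformly at random, independently of the seed. Run the method while answering its $k$-th query by $\Psi_k$. Let $x_1,\dots,x_{n-1}$ be the queries and $x_n$ the output. Then $x_k$ depends only on the seed and on $t_1,\dots,t_{k-1}$.

Condition on these data, and suppose that $\|\Pi x_k\|<R+1$. The $q_k$ possible values of $t_k$ select disjoint sets of $3N_k$ coordinates in (4.6). By the Cauchy–Schwarz inequality, the conditional expectation of the sum in (4.6) is at most

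$$(R+1)\sqrt{3N_k/q_k}.$$

By (4.3) and Markov's inequality, $x_k$ fails to be $k$-harmless with probability at most $1/(4n)$.

With probability at least $3/4$, therefore, $x_k$ is $k$-harmless for every $k\le n$. On this event, induction shows that the simulated run coincides with the true run. The output then either lies outside $C_0$ or is $n$-blind. By Step 3, the method fails in both cases.

Averaging over the instances yields one on which the failure probability is at least $3/4$. Since $n-1=2^h-2$, assertion (2) follows. □

## 5. Conclusions

For bounded problems with a pseudo-monotone lower level that is $1$-Lipschitz on the feasible set, we determined the worst-case number of exact evaluations needed to solve the (BVIP). In the range of Corollary 3.8, it is $\min\{\rho^{-2},e^{\Theta(1/\eta)}\}$ up to factors polynomial in $1/\varepsilon$. Both algorithms also handle uniformly continuous mappings with an unknown modulus. The exponential cost disappears if the lower level is monotone or the upper level is a gradient.

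The polynomial factors and the constant in the exponential have not been optimized, and the examples use very many coordinates. The result is also a worst case over feasible sets. It settles the nonnegative part of the unit ball, but it does not classify all sets without interior. In particular, it leaves open the order interval $\{0\le x\le1\}$ in $L^2[0,1]$.
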